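# A short proof of the Bernstein–von Mises theorem for threshold exceedances in time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carl, Padoan and Rizzelli recently introduced an adjusted posterior distribution for the Generalized Pareto (GP) parameters of a β-mixing time series. Their main theorem gives its contraction rate, its Gaussian limit and the asymptotic coverage of its credible regions. We give a short, self-contained proof for every extreme value index above −1/2. An exact identity reduces the local analysis of the likelihood to three sample averages and one monotone remainder, and unimodality on the logarithmic scale controls the likelihood at infinity. The resulting single inequality yields all three conclusions. We also show by an example that the theorem needs a mild condition excluding near ties at the threshold. The global likelihood bound on which the original argument rests already implies this condition.

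## 1 Introduction

Inference on rare events is commonly based on a GP model for the excesses over a high threshold. The model is only approximate, its support depends on its parameters, and in a time series the excesses arrive in clusters. A posterior distribution built from the independence likelihood therefore has the wrong spread, and standard results for misspecified models (Kleijn and van der Vaart, 2012) do not apply to it.

For independent data, Dombry et al. (2025) obtained posterior asymptotics from uniform convergence of the log-likelihood and its derivatives, a local expansion, and several local and global bounds. Carl et al. (2025a), henceforth CPR, extended this programme to β-mixing series and corrected the spread by the affine adjustment of Chandler and Bate (2007). Their main result is their Theorem 3.1. These two works contain the closest arguments known to us.

We prove that theorem from three observations.

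1. The log-likelihood ratio is *exactly* an elementary function of the parameter, two sample averages and a scalar remainder. The remainder is monotone, so it needs no uniform estimate near the moving boundary of the support.
2. The logarithm of a GP variable has its mode at $\log\sigma$, whatever the shape parameter. This bounds the likelihood in all remote parts of the parameter space at once.
3. Only linear functionals of the exceedance counts are involved, so a variance bound and Lindeberg's theorem replace weighted approximations of the tail quantile process.

The log-likelihood is differentiated only at the true parameter, the main argument does not distinguish the sign of the extreme value index, and uniqueness of the Maximum Likelihood Estimator (MLE) is never needed. No result of CPR or of Dombry et al. is used.

Two points about the hypotheses should be made plain. First, CPR spell out their conditions in a supplement that was not available to us. We state them in the forms used in the works that CPR cite for them, or in weaker forms. Second, we assume that the excesses are not extremely close to zero. CPR's main text does not list this assumption. However, the conclusion can fail without it (Proposition 3.2), and it holds whenever their global likelihood bound does (Remark 3.3). It can be dropped if the shape parameter is restricted to a bounded range.

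Several ingredients are classical. The ratio of shape to scale is the coordinate used by Grimshaw (1993) and Drees et al. (2004). The compactness step is Wald's (1949), the blocking follows Drees (2000, 2003), and the treatment of the random threshold is Ghosh's (1971). Deducing posterior normality from a local expansion and a dominating function is the method of Bickel and Yahav (1969); see also Miller (2021).

Section 2 describes the setting and states the likelihood results. Section 3 states the main theorem and discusses ties. Sections A–D contain the technical conditions, two lemmas, the proofs and some complements.

## 2 Background

### 2.1 Model and notation

Let $(X_i)_{i\ge1}$ be strictly stationary, with a continuous marginal distribution $F_0$ in the domain of attraction with index $\gamma_0>-1/2$. Let $U(s)=F_0^{\leftarrow}(1-1/s)$ and let $a_0$ be its scale function. For $k=k_n\to\infty$ with $k=o(n)$ we then have

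$$
q_n(v):=\frac{U(n/(kv))-U(n/k)}{a_0(n/k)}\longrightarrow q(v):=\frac{v^{-\gamma_0}-1}{\gamma_0},\qquad v>0 .
$$

Expressions at $\gamma=0$ are read as limits. Write $P_n$ for the empirical distribution of the normalised excesses

$$
Z_i=\frac{X_{n-i+1,n}-X_{n-k,n}}{a_0(n/k)},\qquad i=1,\dots,k .
$$

For $\theta=(\gamma,\sigma)^\top\in\Theta=(-1,\infty)\times(0,\infty)$, the GP density and the log-likelihood are

$$
h_\theta(z)=\sigma^{-1}(1+\gamma z/\sigma)_+^{-1/\gamma-1},\qquad L_n(\theta)=P_n\log h_\theta .
$$

The true value is $\theta_0=(\gamma_0,1)^\top$, and $H$ is the distribution with density $h_{\theta_0}$. Let $\mathbb B_r$ be the open ball of radius $r$ about $\theta_0$. We abbreviate "with probability tending to one" to "w.h.p.", and $C$ denotes a constant that may change from line to line.

**Remark 2.1.** Section A states the second-order condition (SOC), its alternative the unbiased first-order condition (UFOC), the temporal dependence conditions (TDC) and the prior conditions (PDC). The *unbiased case* means that UFOC holds, or that SOC holds with $\sqrt k\,\mathcal A_0(n/k)\to0$. The remaining assumption is the threshold separation condition (TSC): for some constant $B$,

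$$
\frac1k\sum_{i=1}^k\log Z_i\ge -B\quad\text{w.h.p.}\tag{TSC}
$$

### 2.2 Results on the likelihood

Put $\zeta_0=1+\gamma_0$. With the covariance function $R_0$ of Condition A.3, put $R=R_0(1,1)$ and $J=\int_0^1R_0(v,1)\,dv/v$. The Fisher information and the covariance matrix of CPR are

$$
I_0=\frac1{\zeta_0(1+2\gamma_0)}\begin{pmatrix}2&1\\1&\zeta_0\end{pmatrix},\qquad
\Sigma_0=\begin{pmatrix}\zeta_0^2R&\zeta_0^2J-\zeta_0(1+\zeta_0)R\\ \zeta_0^2J-\zeta_0(1+\zeta_0)R&(1+\zeta_0)^2R-2\zeta_0J\end{pmatrix}.
$$

Let $S_n=\nabla L_n(\theta_0)$ and $\Delta_n=\sqrt k\,I_0^{-1}S_n$.

**Proposition 2.2.** *Assume TDC and either SOC or UFOC. Then $\Delta_n=O_{\mathbb P}(1)$ and, uniformly for $u$ in bounded sets,*

$$
k\{L_n(\theta_0+u/\sqrt k)-L_n(\theta_0)\}=u^\top I_0\Delta_n-\tfrac12u^\top I_0u+o_{\mathbb P}(1).\tag{2.1}
$$

*In the unbiased case, $\Delta_n\xrightarrow{d}\mathcal N(0,\Sigma_0)$.*

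The next result controls the likelihood on the whole parameter space in terms of

$$
D(\theta)=\log\big(1+\|\theta-\theta_0\|^2+\log^2\sigma\big).
$$

**Theorem 2.3.** *Assume also TSC. There is a constant $c>0$ such that, w.h.p.,*

$$
L_n(\theta)-L_n(\theta_0)\le c^{-1}\|S_n\|^2-c\,D(\theta)\qquad\text{for all }\theta\in\Theta.\tag{2.2}
$$

**Corollary 2.4.** *Under the same conditions, $L_n$ attains its maximum over $\Theta$ w.h.p., and any measurable maximiser satisfies $\sqrt k(\hat\theta_n-\theta_0)=\Delta_n+o_{\mathbb P}(1)$.*

## 3 Bayesian inference

### 3.1 The adjusted posterior distribution

As in CPR, we are given matrices $\widehat{\mathbf C}_n=\mathbf C_0+o_{\mathbb P}(1)$, where $\mathbf C_0$ is invertible and

$$
\mathbf C_0^{-1}I_0^{-1}\mathbf C_0^{-\top}=\Sigma_0.\tag{3.1}
$$

(CPR print the transpose on the other factor. The order in (3.1) is the one their construction requires, and the two agree for symmetric $\mathbf C_0$.) With $\hat\theta_n=(\hat\gamma_n,\hat\sigma_n)^\top$, define

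$$
\mathbf C_n=\operatorname{diag}(1,\hat\sigma_n)\,\widehat{\mathbf C}_n\operatorname{diag}(1,\hat\sigma_n)^{-1},\qquad
\psi_n(\theta^\star)=\hat\theta_n+\mathbf C_n(\theta^\star-\hat\theta_n).
$$

Given a prior density $\overline\lambda_n$ on $\mathbb R^2$, possibly improper or data dependent, the adjusted posterior is

$$
\overline\Pi_n^\star(d\theta^\star)\propto \exp\{kL_n(\psi_n(\theta^\star))\}\,\overline\lambda_n(\theta^\star)\,d\theta^\star,
$$

with $L_n=-\infty$ outside $\Theta$. Multiplying the second coordinate by $a_0(n/k)$ gives the posterior $\Pi_n^\star$ on the scale of the data, where the target is $\vartheta_0=(\gamma_0,a_0(n/k))^\top$. Let $\tilde\mu_n$ and $\tilde\Omega_n$ be the mean and covariance of $\Pi_n^\star$.

**Theorem 3.1.** *Assume TDC, PDC, TSC and either SOC or UFOC. Then:*

1. *There is $M>0$ such that, whenever $\epsilon_n\to0$ and $\sqrt k\epsilon_n\to\infty$,*
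$$
\overline\Pi_n^\star(\mathbb B_{\epsilon_n}^{\complement})=O_{\mathbb P}\big(e^{-Mk\epsilon_n^2}\big).
$$
2. *With the supremum taken over Borel sets $E\subset\mathbb R^2$,*
$$
\sup_E\big|\overline\Pi_n^\star\{\sqrt k(\theta^\star-\theta_0)\in E\}-\mathcal N(E;\Delta_n,\Sigma_0)\big|=o_{\mathbb P}(1).
$$
3. *In the unbiased case, for every $\alpha\in(0,1)$, the ellipsoid*
$$
\{\vartheta:(\vartheta-\tilde\mu_n)^\top\tilde\Omega_n^{-1}(\vartheta-\tilde\mu_n)\le\chi^2_{2,1-\alpha}\}
$$
*contains $\vartheta_0$ with probability tending to $1-\alpha$. The equi-tailed marginal $(1-\alpha)$-credible intervals of $\Pi_n^\star$ contain $\gamma_0$ and $a_0(n/k)$, respectively, each with probability tending to $1-\alpha$.*

### 3.2 Near ties at the threshold

The GP density can place a tall spike at zero when $\gamma$ is large and $\sigma$ is small. Carl et al. (2025b) meet a related phenomenon for block maxima and handle it by bounding the shape parameter. For exceedances, continuity of $F_0$ does not prevent the spike from dominating.

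**Proposition 3.2.** *There are independent observations with continuous $F_0$ and $\gamma_0=0$, and a sequence $k$, for which SOC, UFOC and TDC hold and the following is true. With the prior $1/\sigma$ and the admissible choice $\widehat{\mathbf C}_n=\mathbf C_0=\operatorname{diag}(1,1)$, we have $\overline\Pi_n^\star(\mathbb B_{1/2})\to0$ in probability. Moreover, w.h.p. no global maximiser of $L_n$ lies in $\mathbb B_{1/2}$.*

Independent data and this prior are admitted both by CPR and by Dombry et al. Some condition like TSC must therefore be part of their global results.

**Remark 3.3.** TSC excludes no case in which the global bound of CPR is valid. Their Theorem 2.2 asserts that w.h.p., for all $\theta$ with $\varrho=\gamma/\sigma$ above a fixed level,

$$
L_n(\theta)-L_n(\theta_0)\le-\log\sigma-(2\gamma)^{-1}\log\varrho-\log\varrho-c_3 .
$$

Since $L_n(\theta_0)\le0$, this gives $(1+1/\gamma)P_n\log(1+\varrho Z)\ge\log\varrho+c_3$. Letting $\gamma\to\infty$ and then $\varrho\to\infty$ yields $P_n\log Z\ge c_3$, which is TSC.

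Section D shows that TSC holds as soon as $Z_k\ge\exp\{-o_{\mathbb P}(\sqrt k)\}$. It also shows that Theorem 3.1 holds without TSC on $\Theta\cap\{\gamma\le\bar\gamma\}$, for any fixed $\bar\gamma>\max(\gamma_0,0)$.

## A Technical conditions

Put $\gamma^-=\max(-\gamma_0,0)<1/2$ and $V_i=(n/k)\{1-F_0(X_i)\}$. Each $V_i$ is uniform on $(0,n/k)$. Below, $v_0>1$ is a fixed number.

### A.1 Marginal distribution and serial dependence

**Condition A.1 (SOC).** There are $\rho_0\le0$ and a function $\mathcal A_0\to0$ of constant sign, with $\sqrt k\,\mathcal A_0(n/k)=O(1)$, such that for all $x>0$

$$
\lim_{s\to\infty}\frac1{\mathcal A_0(s)}\Big\{\frac{U(sx)-U(s)}{a_0(s)}-\frac{x^{\gamma_0}-1}{\gamma_0}\Big\}=\int_1^xy^{\gamma_0-1}\int_1^yu^{\rho_0-1}\,du\,dy .
$$

**Condition A.2 (UFOC).** $\sqrt k\sup_{0<v\le v_0}v^{\gamma_0+1/2}|q_n(v)-q(v)|\to0$.

Section D.3 covers weaker versions of UFOC, including those with a logarithmic factor in the weight.

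Under SOC, the standard uniform inequalities (de Haan and Ferreira, 2006, Theorem 2.3.6) give, for every $\delta>0$ and large $n$,

$$
|q_n(v)-q(v)|\le C|\mathcal A_0(n/k)|\,v^{-\max(\gamma_0,0)-\delta},\qquad 0<v\le v_0 .
$$

Hence either condition implies

$$
|q_n(v)-q(v)|\le b_nk^{-1/2}v^{-\gamma_0-\kappa},\qquad 0<v\le v_0,\tag{A.1}
$$

with $\gamma^-<\kappa\le1/2$, $b_n=O(1)$ and $b_nk^{\kappa-1/2}\to0$. In the unbiased case $b_n\to0$. This is all that we use of the two conditions.

**Condition A.3 (TDC).** Let $\beta(\cdot)$ be the β-mixing coefficients of $(X_i)$.

- (a) There are positive integers $l=l_n$ and $m=m_n$ such that $l/m$, $n\beta(l)/m$, $m/\sqrt k$ and $mk/n$ all tend to zero.
- (b) For $j\ge1$ and $x,y>0$, the limit
$$R_j(x,y)=\lim_{s\to\infty}s\,\mathbb P\{1-F_0(X_1)\le x/s,\ 1-F_0(X_{1+j})\le y/s\}$$
exists.
- (c) There is a summable sequence $\rho_j\ge0$ such that, for large $n$, all $j\ge1$ and $0\le x<y\le v_0$,
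$$
\mathbb P\{V_1\in(x,y],\,V_{1+j}\in(x,y]\}\le (k/n)(y-x)(\rho_j+Ck/n).
$$

We set $R_0(x,y)=\min(x,y)+\sum_{j\ge1}\{R_j(x,y)+R_j(y,x)\}$. These conditions are of the type introduced by Drees (2003). They follow from Condition B of Davison et al. (2023), together with the block-size requirements of their Theorem 3.3.

### A.2 Prior distribution

Let $\pi_n$ be the restriction of $\overline\lambda_n\circ\psi_n^{-1}$ to $\Theta$, multiplied by any convenient positive random factor.

**Condition A.4 (PDC).**

- (a) $\pi_n(\theta_0+u/\sqrt k)\to1$ in probability, uniformly for $u$ in bounded sets.
- (b) For every $\delta>0$, $\ k\int_\Theta e^{-\delta kD(\theta)}\pi_n(\theta)\,d\theta=O_{\mathbb P}(1)$.

**Example A.5.** Part (b) holds if, for some $r,p>0$ and $K_n=O_{\mathbb P}(1)$,

$$
\pi_n(\theta)\le K_ne^{K_n\sqrt k\|\theta-\theta_0\|}\ \text{ on }\mathbb B_r,\qquad \int_\Theta e^{-pD}\pi_n\le e^{o_{\mathbb P}(k)} .
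$$

Indeed, $\mathbb B_r$ contributes at most a Gaussian integral of order $O_{\mathbb P}(1)$. Its complement contributes at most $k(1+r^2)^{p-\delta k}e^{o_{\mathbb P}(k)}\to0$. This covers both kinds of prior that CPR describe.

- *Priors on $\Theta$ transported by $\psi_n^{-1}$.* Those in Condition 2 of Dombry et al. (2025) satisfy (a), are bounded near $\theta_0$, and obey $\pi_n\le C\pi_{\rm sh}(\gamma)/\sigma$. Here $\pi_{\rm sh}$ is integrable for $\gamma<0$ and bounded for $\gamma>0$, so $p=2$ works. The class includes data-dependent informative priors and the usual improper priors.
- *Priors placed directly on $\theta^\star$.* It suffices that $\overline\lambda_n/\overline\lambda_n(\theta_0)$ satisfy (a) and the local bound above, and have total mass or supremum at most $e^{o_{\mathbb P}(k)}$. These properties pass to $\pi_n$, because Corollary 2.4 gives $\psi_n^{-1}(\theta)-\theta_0=\mathbf C_n^{-1}(\theta-\theta_0)+O_{\mathbb P}(k^{-1/2})$.

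## B Auxiliary results

Let $V_{(1)}\le\dots\le V_{(n)}$ be the ordered $V_i$, and put

$$
T=V_{(k+1)},\qquad N_n(v)=\frac1k\sum_{i=1}^n\mathbb 1(V_i\le v),\qquad e_n(v)=\sqrt k\{N_n(v)-v\}.
$$

Integrals against $dN_n$ are over $(0,v_0]$. Since $\mathbb P(V_{(1)}\le x/k)\le x$, we have $1/V_{(1)}=O_{\mathbb P}(k)$. Let $e$ be a centred Gaussian process with covariance $R_0$.

**Lemma B.1.** *Under TDC:*

- *(a) $\int f\,dN_n\to\int_0^{v_0}f$ in probability, for every integrable $f$.*
- *(b) If $a\in\mathbb R$ and $\int_0^1\sqrt v\,|f(v)|\,dv<\infty$, then $ae_n(1)+\int_0^1fe_n\xrightarrow{d}ae(1)+\int_0^1fe$.*
- *(c) $e_n(1+s/\sqrt k)=e_n(1)+o_{\mathbb P}(1)$ for each $s\in\mathbb R$, and $\sqrt k(T-1)=-e_n(1)+o_{\mathbb P}(1)$.*

*Proof.* Cut $\{1,\dots,n\}$ into blocks of alternating lengths $m$ and $l$, the last possibly incomplete. By Berbee's (1979) coupling lemma, $N$ blocks separated by gaps of at least $l$ coincide, outside an event of probability at most $N\beta(l)$, with independent blocks having the same individual laws. Apply this to the long and to the short blocks separately. Then w.h.p. $e_n=e_n'+e_n''$, where each term is a sum of independent centred block contributions.

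By TDC(c) and $mk/n\to0$, the number of $V_i\in(x,y]$ in a block of length $j\le m$ has second moment at most $Cj(k/n)(y-x)$. Therefore

$$
\mathbb E\{e_n'(y)-e_n'(x)\}^2\le C|y-x|,\qquad \mathbb E\,e_n''(y)^2\le C(l/m)\,y.\tag{B.1}
$$

In particular, $e_n''$ is negligible in all three statements.

Part (a) follows from (B.1) for step functions. It extends to integrable $f$ because $\mathbb E\int|f|\,dN_n=\int|f|$.

For (b), the covariance of the counts below $x$ and below $y$ in a long block, divided by $mk/n$, is

$$
\min(x,y)+\sum_{j<m}\Big(1-\frac jm\Big)\frac nk\big\{\mathbb P(V_1\le x,V_{1+j}\le y)+\mathbb P(V_1\le y,V_{1+j}\le x)\big\}-\frac{mk}nxy .
$$

By TDC this tends to $R_0(x,y)$, and so does the covariance of $e_n'$. If $f$ is integrable, each block contributes $O(m/\sqrt k)=o(1)$ to $ae_n'(1)+\int fe_n'$, and the variance converges by dominated convergence. Lindeberg's theorem then applies. For general $f$, deleting $(0,\delta)$ from the integral changes it by at most $C\int_0^\delta\sqrt v|f|$ in $L^2$, uniformly in $n$.

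The first claim of (c) follows from (B.1). Next, $T\le y$ if and only if $N_n(y)\ge1+1/k$. Thus $\sqrt k(T-1)\le s$ if and only if $s+e_n(1)+o_{\mathbb P}(1)\ge0$. As $e_n(1)$ is tight, applying this on a finite grid of values of $s$ proves the second claim. ∎

The three sample averages that we need are $\mu_{n,j}=P_nW_j$ for $j=0,1,2$, where

$$
w(x)=\frac x{1+\gamma_0x},\qquad W_j(z)=\int_0^{z_+}\frac{w(x)^j}{1+\gamma_0x}\,dx .
$$

Put $\omega(v)=w(q(v))=(1-v^{\gamma_0})/\gamma_0$. The substitution $x=q(s)$ gives $W_j(q(v))=\int_v^1\omega(s)^j\,ds/s$ for $v\le1$. The population values $\mu_j=HW_j$ therefore equal $\int_0^1\omega^j=Hw^j$, that is,

$$
\mu_0=1,\qquad\mu_1=\frac1{\zeta_0},\qquad\mu_2=\frac2{\zeta_0(1+2\gamma_0)} .
$$

**Lemma B.2.** *Assume TDC and either SOC or UFOC. Then $P_n\to H$ weakly in probability, $1+\gamma_0Z_1>0$ w.h.p., $w(Z_1)=o_{\mathbb P}(\sqrt k)$ and $\mu_{n,2}=\mu_2+o_{\mathbb P}(1)$. For $j=0,1$,*

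$$
\xi_{n,j}:=\sqrt k(\mu_{n,j}-\mu_j)=\int_0^1\omega(v)^j\Big\{\frac{e_n(v)}v-v^{\gamma_0}e_n(1)\Big\}dv+O_{\mathbb P}(b_n)+o_{\mathbb P}(1).\tag{B.2}
$$

*Proof.* Let $z_n(v)=q_n(v)-q_n(T)$. This function is nonincreasing and vanishes at $T$, and $Z_i=z_n(V_{(i)})$ almost surely. Hence $\mu_{n,j}=\int W_j(z_n)\,dN_n$ w.h.p. By (A.1), Lemma B.1(c), $q'(1)=-1$ and $\gamma_0+\kappa>0$, uniformly on $(0,v_0]$,

$$
\sqrt k\{z_n(v)-q(v)\}=-e_n(1)+\{O_{\mathbb P}(b_n)+o_{\mathbb P}(1)\}\,v^{-\gamma_0-\kappa}.\tag{B.3}
$$

Together with $N_n(v)\to v$, this gives $P_n\to H$.

*Domination.* Put $\delta_n(v)=v^{\gamma_0}\{z_n(v)-q(v)\}$. By (B.3) and $1/V_{(1)}=O_{\mathbb P}(k)$, we have $\delta_n=o_{\mathbb P}(1)$ uniformly on $[V_{(1)},v_0]$. Moreover,

$$
1+\gamma_0z_n=v^{-\gamma_0}(1+\gamma_0\delta_n),\qquad w(z_n)=\frac{\omega+\delta_n}{1+\gamma_0\delta_n}.
$$

Thus $1+\gamma_0Z_1>0$ w.h.p. For each $\eta>0$ we also obtain

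$$
\frac1{1+\gamma_0z}=O_{\mathbb P}(v^{\gamma_0-\eta}),\qquad w(z)=O_{\mathbb P}(v^{-\gamma^--\eta}),\tag{B.4}
$$

uniformly over $v\in[V_{(1)},v_0]$ and $z$ between $z_n(v)_+$ and $q(v)_+$. Both functions of $z$ are monotone, so only the endpoints need checking.

Fix $\eta$ with $\gamma^-+\eta<1/2$ and $\kappa+\gamma^-+2\eta<1$. Then $w(z)=o_{\mathbb P}(\sqrt k)$ uniformly in (B.4), and in particular at $z=Z_1$.

*The cases $j=0,1$.* Fubini's theorem gives

$$
\sqrt k\Big\{\int W_j(q)\,dN_n-\mu_j\Big\}=\int_0^1\omega(v)^j\,\frac{e_n(v)}v\,dv .
$$

Write $W_j(z_n)-W_j(q)=(z_n-q)\phi_n$, where $\phi_n(v)$ is the average of $W_j'$ between $q(v)$ and $z_n(v)$. By (B.3), $\phi_n$ converges in probability to $\phi(v)=v^{\gamma_0}\omega(v)^j\mathbb 1(v<1)$, uniformly on compact subsets of $(0,v_0]\setminus\{1\}$.

By (B.4), on the support of $dN_n$ the function $v^{-\gamma_0-\kappa}\phi_n$ is at most $O_{\mathbb P}(1)$ times the integrable function $v^{-\kappa-\gamma^--2\eta}$. Lemma B.1(a) shows that small neighbourhoods of $0$ and $1$ contribute arbitrarily little. Hence

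$$
\int v^{-\gamma_0-\kappa}|\phi_n-\phi|\,dN_n=o_{\mathbb P}(1).
$$

Multiplying (B.3) by $\phi_n$ and integrating against $dN_n$ now proves (B.2). The same calculation gives $\int|W_1(z_n)-W_1(q)|\,dN_n=O_{\mathbb P}(k^{-1/2})$.

*The case $j=2$.* We have $W_2'=wW_1'$, and $w=o_{\mathbb P}(\sqrt k)$ on the relevant range. The last estimate therefore gives $\int|W_2(z_n)-W_2(q)|\,dN_n=o_{\mathbb P}(1)$. Finally, $\int W_2(q)\,dN_n\to\mu_2$ by Lemma B.1(a). ∎

## C Proofs of the main results

### C.1 An exact identity

Work on the event $1+\gamma_0Z_1>0$. For $\theta\in\Theta$, put $\zeta=(1+\gamma)/\sigma>0$ and $t=\gamma/\sigma-\gamma_0$. With the convention $1/0=\infty$, for all $z\ge0$,

$$
\log h_\theta(z)=-\log\sigma-\zeta\int_0^z\frac{dx}{(1+\gamma x/\sigma)_+}.
$$

Let $\nu_n$ be the measure on $[0,Z_1)$ with density $P_n(x,\infty)/(1+\gamma_0x)$, so that $\int w^j\,d\nu_n=\mu_{n,j}$. Now use

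$$
1+\frac{\gamma x}\sigma=(1+\gamma_0x)\{1+tw(x)\},\qquad \frac1{(1+tw)_+}=1-tw+\frac{t^2w^2}{(1+tw)_+}.
$$

Averaging over the sample gives, for every $\theta\in\Theta$,

$$
L_n(\theta)-L_n(\theta_0)=\Phi\big(\theta;\mu_{n,0},\mu_{n,1},r_n(t)\big),\tag{C.1}
$$

where

$$
\Phi(\theta;y_0,y_1,y_2)=-\log\sigma-(\zeta-\zeta_0)y_0+\zeta ty_1-\zeta t^2y_2,\qquad
r_n(t)=\int\frac{w^2}{(1+tw)_+}\,d\nu_n .
$$

The function $r_n$ is nonincreasing with values in $[0,\infty]$. It satisfies

$$
|r_n(t)-\mu_{n,2}|\le2|t|\,w(Z_1)\,\mu_{n,2}\qquad\text{if }|t|\,w(Z_1)\le1/2.\tag{C.2}
$$

The function $\Phi$ is smooth and deterministic. It vanishes at $\theta_0$, and its gradient there does not involve $y_2$. Since $\nabla\zeta=(1,-\zeta_0)^\top$ and $\nabla t=(1,-\gamma_0)^\top$ at $\theta_0$, we obtain

$$
\sqrt k\,S_n=\big(\zeta_0\xi_{n,1}-\xi_{n,0},\ \zeta_0(\xi_{n,0}-\gamma_0\xi_{n,1})\big)^\top.\tag{C.3}
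$$

To find its Hessian, put $s=1/\sigma-1$, so that $\zeta=\zeta_0+s+t$. Then

$$
\Phi(\theta;\mu_0,\mu_1,\mu_2)=-\frac{s^2}2+\frac{st}{\zeta_0}-\frac{t^2}{\zeta_0(1+2\gamma_0)}+O(|s|^3+|t|^3).
$$

With $d=\theta-\theta_0$ we have, to first order, $s=-d_2$ and $t=d_1-\gamma_0d_2$. The quadratic part is thus $-\frac12d^\top I_0d$. Taylor's formula gives

$$
\Phi(\theta;\mu_{n,0},\mu_{n,1},y_2)=d^\top S_n-\tfrac12d^\top(I_0+E)d,\tag{C.4}
$$

where $\|E\|\le C(\|d\|+|\mu_{n,0}-\mu_0|+|\mu_{n,1}-\mu_1|+|y_2-\mu_2|)$ whenever the bracket is small.

### C.2 Proof of Proposition 2.2

Lemma B.1(b), (B.2) and (C.3) give $\Delta_n=O_{\mathbb P}(1)$. They also give a centred Gaussian limit when $b_n\to0$. For $d=O(k^{-1/2})$, (C.2) and Lemma B.2 show that $r_n(t)=\mu_2+o_{\mathbb P}(1)$ uniformly. Hence (C.1) and (C.4) prove (2.1).

It remains to identify the limiting covariance. By (C.3),

$$
\Delta_{n,1}=\zeta_0^2\{(1+2\gamma_0)\xi_{n,1}-2\xi_{n,0}\},\qquad \Delta_{n,1}+\Delta_{n,2}=\zeta_0\xi_{n,0}.
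$$

The covariance $R_0$ is homogeneous of degree one, and it is continuous by (B.1). So $e(v)/\sqrt v$ is stationary in $\log v$ (the transformation of Lamperti, 1962). Bochner's theorem gives a finite symmetric measure $\varsigma$ with

$$
R_0(x,y)=\int x^py^{\bar p}\,\varsigma(ds),\qquad p=\tfrac12+is .
$$

In particular $\int d\varsigma=R$ and $\int p^{-1}d\varsigma=J$.

By Fubini's theorem, two of our linear functionals of $e$ have covariance $\int g_1\bar g_2\,d\varsigma$, where $g_1,g_2$ are their values on the function $v\mapsto v^p$. The functionals in (B.2) take the values

$$
\frac1p-\frac1{\zeta_0}\quad(j=0),\qquad \frac1{p(p+\gamma_0)}-\frac1{\zeta_0(1+2\gamma_0)}\quad(j=1).
$$

Using $\bar p=1-p$, the values for $\Delta_{n,1}$ and for $\Delta_{n,1}+\Delta_{n,2}$ are

$$
g_1=\zeta_0\frac{\bar p(\bar p+\gamma_0)}{p(p+\gamma_0)},\qquad g_2=\frac{\bar p+\gamma_0}p .
$$

Therefore

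$$
|g_1|^2=\zeta_0^2,\qquad g_1\bar g_2=\zeta_0(\zeta_0/p-1),\qquad |g_2|^2=1+\gamma_0\zeta_0(1/p+1/\bar p).
$$

Their integrals are $\zeta_0^2R$, $\zeta_0(\zeta_0J-R)$ and $R+2\gamma_0\zeta_0J$. Subtracting the first coordinate from the second gives $\Sigma_0$. ∎

### C.3 Proof of Theorem 2.3

We prove (2.2) on three regions, w.h.p. on each, and take the smallest constant. Note that $L_n(\theta_0)=-\zeta_0\mu_{n,0}$ converges in probability to $-\zeta_0=H\log h_{\theta_0}$.

*Near $\theta_0$.* Let $\lambda>0$ be the smallest eigenvalue of $I_0$. Choose $y_2<\mu_2$ and $r\in(0,1/2)$ so that $\|E\|\le\lambda/2$ in (C.4), w.h.p., for $\|d\|\le r$. Next choose $\delta>0$ and an interior point $x_0$ of the support of $H$ with

$$
\int_0^{x_0}\frac{w^2}{1+\delta w}\,dH>y_2 .
$$

Since $P_n\to H$, the density of $\nu_n$ converges uniformly on $[0,x_0]$ to $H(x,\infty)/(1+\gamma_0x)=h_{\theta_0}(x)$. By monotonicity, w.h.p. $r_n(t)\ge r_n(\delta)>y_2$ for *all* $t\le\delta$.

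Reduce $r$ so that $|t|\le\delta$ on $\mathbb B_r$. As $\Phi$ is nonincreasing in its last argument, (C.1) and (C.4) give

$$
L_n(\theta)-L_n(\theta_0)\le\|d\|\|S_n\|-\frac\lambda4\|d\|^2\le\frac2\lambda\|S_n\|^2-\frac\lambda8\|d\|^2,\qquad\theta\in\mathbb B_r .
$$

This suffices, because $D(\theta)\le C\|d\|^2$ on $\mathbb B_r$.

*Far from $\theta_0$.* As a function of $\log z$, the quantity $zh_\theta(z)$ is a probability density with logarithmic derivative $(\sigma-z)/(\sigma+\gamma z)$. It is therefore unimodal with mode $\log\sigma$. Its maximum is $(1+\gamma)^{-1-1/\gamma}\le\min\{1,1/(1+\gamma)\}$.

A unimodal density is at most the reciprocal of the distance to its mode. Since also $h_\theta\le1/\sigma$,

$$
\frac1{zh_\theta(z)}\ge\max\Big\{1,\ 1+\gamma,\ \frac\sigma z,\ \Big|\log\frac z\sigma\Big|\Big\}.\tag{C.5}
$$

Thus $\log\{zh_\theta(z)\}\le0$ for all $z>0$, and $\log\{zh_\theta(z)\}\le C-D(\theta)/2$ for $z\in[1/2,1]$. W.h.p. this interval has $P_n$-mass at least $p_0:=H[1/2,1]/2>0$. By TSC, w.h.p.,

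$$
L_n(\theta)=-P_n\log Z+P_n\log\{Zh_\theta(Z)\}\le B+p_0\{C-D(\theta)/2\}\qquad\text{for all }\theta\in\Theta .
$$

Hence there is a constant $D_1$ such that $L_n(\theta)-L_n(\theta_0)\le-p_0D(\theta)/4$ whenever $D(\theta)\ge D_1$.

*In between.* Extend the family to $\gamma=-1$ by the uniform densities $\sigma^{-1}\mathbb 1_{[0,\sigma]}$. The set

$$
K=\{\theta\in[-1,\infty)\times(0,\infty):\|\theta-\theta_0\|\ge r,\ D(\theta)\le D_1\}
$$

is compact. On $K\times[0,\infty)$, the function $\log h_\theta(z)$ is upper semicontinuous and bounded above. If $\theta_j\to\theta$ in $K$ and $Q_j\to H$ weakly, the portmanteau theorem and positivity of the Kullback–Leibler divergence give

$$
\limsup_jQ_j\log h_{\theta_j}\le H\log h_\theta<-\zeta_0 .
$$

By compactness, there are $c'>0$ and a weak neighbourhood of $H$ on which $\sup_KQ\log h_\theta\le-\zeta_0-2c'$. This neighbourhood contains $P_n$ w.h.p. So $L_n(\theta)-L_n(\theta_0)\le-c'\le-c'D(\theta)/D_1$ on $K$. ∎

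### C.4 Proof of Corollary 2.4

By (2.2), the set $\{L_n\ge L_n(\theta_0)\}$ lies in a closed ball of radius $O_{\mathbb P}(k^{-1/2})$ about $\theta_0$. On this ball the upper semicontinuous function $L_n$ attains its maximum. So $\hat u_n=\sqrt k(\hat\theta_n-\theta_0)$ is tight. Comparing (2.1) at $u=\hat u_n$ and at $u=\Delta_n$ gives $(\hat u_n-\Delta_n)^\top I_0(\hat u_n-\Delta_n)\le o_{\mathbb P}(1)$. ∎

### C.5 Proof of Theorem 3.1

Let $\theta^\star$ have law $\overline\Pi_n^\star$, and put $\theta=\psi_n(\theta^\star)$ and $u=\sqrt k(\theta-\theta_0)$. The density of $u$ is proportional to

$$
f_n(u)=\exp\big[k\{L_n(\theta)-L_n(\theta_0)\}\big]\,\pi_n(\theta),
$$

which is zero for $\theta\notin\Theta$. By (2.2), $f_n\le O_{\mathbb P}(1)\,e^{-ckD}\pi_n$.

Split $e^{-ckD}$ into three equal factors, and recall that $D\ge\log(1+\|u\|^2/k)$.

- The first factor is at most $(1+c\|u\|^2/3)^{-1}$ for $k\ge3/c$, by Bernoulli's inequality.
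- The second is at most $e^{-cx^2/6}$ when $\|u\|\ge x$ and $0\le x\le\sqrt k$.
- The third, multiplied by $\pi_n$, has integral $O_{\mathbb P}(1)$ with respect to $du=k\,d\theta$, by PDC(b).

Thus there is $K_n=O_{\mathbb P}(1)$ such that, w.h.p.,

$$
\int_{\|u\|\ge x}(1+\|u\|^2)f_n(u)\,du\le K_ne^{-cx^2/6}\qquad\text{for all }0\le x\le\sqrt k.\tag{C.6}
$$

Let $g_n(u)=\exp(u^\top I_0\Delta_n-\frac12u^\top I_0u)$. By (2.1) and PDC(a), $f_n-g_n\to0$ in probability, uniformly on bounded sets. With (C.6) and tightness of $\Delta_n$, this gives $\int(1+\|u\|^2)|f_n-g_n|=o_{\mathbb P}(1)$.

Since $\int g_n\ge2\pi/\sqrt{\det I_0}$, we may normalise. The posterior law of $u$ therefore differs from $\mathcal N(\Delta_n,I_0^{-1})$ by $o_{\mathbb P}(1)$ in total variation, in mean and in covariance. Finally,

$$
u^\star:=\sqrt k(\theta^\star-\theta_0)=\hat u_n+\mathbf C_n^{-1}(u-\hat u_n),\tag{C.7}
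$$

where $\hat u_n=\Delta_n+o_{\mathbb P}(1)$ and $\mathbf C_n=\mathbf C_0+o_{\mathbb P}(1)$ by Corollary 2.4.

*Part 1.* By (C.7), w.h.p. $\|u^\star\|\ge\sqrt k\epsilon_n$ implies $\|u\|\ge\sqrt k\epsilon_n/(2\|\mathbf C_0^{-1}\|)$. Dividing (C.6) by $\int f_n$, which is bounded away from zero w.h.p., proves the claim with $M=c/(24\|\mathbf C_0^{-1}\|^2)$.

*Part 2.* The affine map (C.7) preserves total variation distance. By (3.1), it sends $\mathcal N(\Delta_n,I_0^{-1})$ to a normal law with mean $\Delta_n+o_{\mathbb P}(1)$ and covariance $\Sigma_0+o_{\mathbb P}(1)$. As $\Sigma_0$ is nonsingular, that law is within $o_{\mathbb P}(1)$ of $\mathcal N(\Delta_n,\Sigma_0)$ in total variation.

*Part 3.* By (C.7), $u^\star$ has posterior mean $\Delta_n+o_{\mathbb P}(1)$ and covariance $\Sigma_0+o_{\mathbb P}(1)$. The quadratic form defining the ellipsoid is invariant under affine changes of coordinates. Hence, by Proposition 2.2,

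$$
(\vartheta_0-\tilde\mu_n)^\top\tilde\Omega_n^{-1}(\vartheta_0-\tilde\mu_n)=\Delta_n^\top\Sigma_0^{-1}\Delta_n+o_{\mathbb P}(1)\xrightarrow{d}\chi^2_2 .
$$

By Part 2, the posterior $\tau$-quantile of $u_j^\star$ is $\Delta_{n,j}+z_\tau(\Sigma_0)_{jj}^{1/2}+o_{\mathbb P}(1)$, where $z_\tau$ is the standard normal quantile. A credible interval covers its target exactly when $0$ lies between these quantiles for $\tau=\alpha/2$ and $\tau=1-\alpha/2$. By Proposition 2.2, the probability of this event tends to $1-\alpha$. ∎

## D Complements

Nothing in this section is needed for Theorem 3.1.

### D.1 Proof of Proposition 3.2

Let $Y_i$ be independent with $\mathbb P(Y_i>y)=1/y$ for $y\ge1$. Put $g(y)=\log y-y^{-3/4}$ and

$$
X_i=g(\lfloor Y_i\rfloor)+(Y_i-\lfloor Y_i\rfloor)\exp\big(-e^{\lfloor Y_i\rfloor}\big).
$$

This is a strictly increasing function of $Y_i$, so $F_0$ is continuous, and $U(y)=g(y)+O(1/y)$. The limit in SOC holds with $\gamma_0=0$, $\rho_0=-3/4$, $a_0(y)=1+\frac34y^{-3/4}$ and $\mathcal A_0(y)=-\frac9{16}y^{-3/4}$.

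Take $k=\lfloor n^{5/9}\rfloor$ and $s=n/k$. Then $\sqrt k\,\mathcal A_0(s)\to0$, so UFOC also holds, by (A.1). TDC holds by independence. Since $R=J=1$ and $\gamma_0=0$, we have $\Sigma_0=I_0^{-1}$. The identity matrix is thus admissible in (3.1), and $\psi_n$ is the identity map.

We have $Y_{n-k,n}=s+O_{\mathbb P}(s/\sqrt k)$. If $Y_{n-k,n}$ and $Y_{n-k+1,n}$ have different integer parts, then exactly $k$ of the $Y_i$ are at least $j=\lfloor Y_{n-k,n}\rfloor+1$. For each integer $j\sim s$, this binomial event has probability $O(k^{-1/2})$. Summing over the $O(s/\sqrt k)$ relevant values of $j$ gives $O(s/k)\to0$. So w.h.p. $0<Z_k\le\exp(-e^{s/2})\le e^{-k^2}$. Also $Z_1\le k$ w.h.p., by Lemma B.2.

Consider the rectangle $\gamma\in[2k,3k]$, $\sigma\in[e^{-k^2},2e^{-k^2}]$, which has prior mass $k\log2$. On it,

$$
kL_n(\theta)=\frac k\gamma\log\sigma-\Big(1+\frac1\gamma\Big)\sum_{i=1}^k\log(\sigma+\gamma Z_i)\ge-\frac{k^2}2+k^2-O(k\log k),
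$$

where the term $k^2$ comes from $i=k$. On $\mathbb B_{1/2}$, which has finite prior mass, $kL_n\le k\log2$. The posterior is proper for large $k$, by (C.5). Both claims follow. ∎

### D.2 The separation condition

Assume TDC and either SOC or UFOC.

*A sufficient condition.* Suppose that $Z_k\ge\exp\{-o_{\mathbb P}(\sqrt k)\}$. By (B.3) and monotonicity of $z_n$, w.h.p.

$$
Z_i\ge\tfrac12\min\{q(V_{(i)}),q(1/2)\}>0\qquad\text{whenever }V_{(i)}\le1-K_n/\sqrt k,
$$

for a suitable $K_n=O_{\mathbb P}(1)$. The logarithm of this lower bound is an integrable function of $V_{(i)}\in(0,1)$. By Lemma B.1(a), these indices contribute at least a fixed constant to $P_n\log Z$, w.h.p. By Lemma B.1(c), only $O_{\mathbb P}(\sqrt k)$ indices $i\le k$ remain, and they contribute at least $-o_{\mathbb P}(1)$. Hence TSC holds.

For example, suppose that $\sup_{j\ge1}\mathbb P(|X_1-X_{1+j}|\le x)\le Cx^b$ for some $b>0$. Then all gaps in the sample exceed $n^{-3/b}$ w.h.p. Since $\log a_0(n/k)=O(\log n)$, TSC holds whenever $\log^2n=o(k)$.

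*Bounded shape.* Restrict $\Theta$ to $\gamma\le\bar\gamma$, where $\bar\gamma>\max(\gamma_0,0)$. TSC was used only to obtain $L_n\le C-D/C$ in the second step of Section C.3. For $\sigma\ge1$, this bound now follows from $L_n\le-\log\sigma$.

For $\sigma<1$, choose $z_0>0$ with $H[0,z_0]<1/(2+2\bar\gamma)$. The GP density decreases in $z$, and the GP survival function increases with $\gamma$. So, for $z\ge z_0$,

$$
h_\theta(z)\le\frac2{z_0}\Big(1+\frac{\bar\gamma z_0}{2\sigma}\Big)^{-1/\bar\gamma}\le C\sigma^{1/\bar\gamma}.
$$

Using $h_\theta\le1/\sigma$ below $z_0$, we get $L_n(\theta)\le C+(2\bar\gamma)^{-1}\log\sigma$ w.h.p., which suffices. Thus Theorem 3.1 holds on the restricted space without TSC.

### D.3 Weaker forms of UFOC

Suppose only that (A.1) holds with $b_n\to0$ and some $\kappa\in(\gamma^-,1-\gamma^-)$. This allows logarithmic factors in the weight, as in Drees (2003). Suppose also that $1+\gamma_0Z_1>0$ w.h.p. The latter is automatic for $\gamma_0\ge0$, and is needed for $S_n$ to be defined at all.

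All our results remain valid, because the restriction $\kappa\le1/2$ served only to prove (B.4). To recover (B.4), note that $s\mapsto U(2s)-U(s)\sim q(1/2)a_0(s)$ is regularly varying with index $\gamma_0$. Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9) give, for each small $\eta>0$ and large $n$,

$$
C^{-1}v^{-\gamma_0+\eta}\le q_n(v/2)-q_n(v)\le Cv^{-\gamma_0-\eta},\qquad0<v\le v_0 .
$$

If $\gamma_0>0$, then $w\le1/\gamma_0$ and $z_n(v)\ge q_n(v)-q_n(2v)$ for $v\le T/2$, which gives (B.4). If $\gamma_0=0$, summing the upper bound over dyadic scales gives $z_n(v)=O_{\mathbb P}(v^{-\eta})$, as required.

If $\gamma_0<0$, the first bound in (B.4) implies the second. Fix $x>0$. The number of $V_i\le x/k$ in the independent long blocks has mean $x+o(1)$, and variance at most $Cx$ by (B.1). By the Cauchy–Schwarz inequality, $\liminf\mathbb P(V_{(1)}\le x/k)>0$.

On that event $q_n(x/k)\le Z_1+q_n(T)$, and $q_n(T)=O_{\mathbb P}(k^{-1/2})$. The *deterministic* number $1+\gamma_0q_n(x/k)$ is therefore at least $-O(k^{-1/2})$. For $2x/k\le v\le v_0$ it follows that

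$$
1+\gamma_0z_n(v)\ge|\gamma_0|\{q_n(v/2)-q_n(v)\}-O_{\mathbb P}(k^{-1/2})\ge C^{-1}v^{-\gamma_0+\eta}-O_{\mathbb P}(k^{-1/2}).
$$

The last term is negligible when $\gamma^-+\eta<1/2$. Since $\mathbb P(V_{(1)}<2x/k)\le2x$ and $x$ is arbitrary, (B.4) follows.
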